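# On the price of not knowing the loss function in robust estimation

Claude

*Autonomous unpublished manuscript*

*Abstract.* In a smooth one-parameter model with shrinking ε-contamination and total variation neighborhoods, the estimator that minimizes the probability of over- or undershooting by $\tau N^{-1/2}$ depends on $\tau$. We show, in the local asymptotic theory at a fixed parameter value, that one estimator keeps this risk for all $\tau$ below twice the minimax bound for neighborhoods of double size. If the logarithmic derivative is unbounded, no smaller enlargement suffices as $\tau\to\infty$. If it is unbounded on both sides, we find the exact trade-off between the risk at one $\tau$ and the tails. We also treat bounded monotone losses, and characterize the attainable tail probabilities up to a polynomial factor.

*AMS subject classifications.* Primary 62F35; secondary 62C20, 62F12.

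*Key words and phrases.* Local asymptotic minimax bound, shrinking neighborhoods, over- and undershoot risk, simultaneous optimality, Slepian's inequality.

## 1. Introduction

Rieder [11] determined the local asymptotic minimax risk, among all estimators of a real parameter, when the laws of $N$ independent observations range over neighborhoods of size $N^{-1/2}$. The risk, which goes back to Huber (1968), is the larger of the probabilities of overshooting and of undershooting by $\tau N^{-1/2}$. Rieder also proved that a minimax estimator must be asymptotically linear in a truncated logarithmic derivative, with truncation points determined by $\tau$. As he pointed out, the solution therefore depends on the loss. In the classical theory of Hájek (1972), one estimator is best for all symmetric bowl-shaped losses.

We ask how much is lost if one estimator has to serve for all $\tau$. When the logarithmic derivative is unbounded, the minimax estimators themselves are of no help. Each has a variance above the Cramér–Rao bound, so its risk is of the wrong exponential order for large $\tau$.

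The price turns out to be a doubling of the neighborhoods. There is an estimator whose risk, at every $\tau$, is at most twice Rieder's bound for neighborhoods of double size (Theorem 4.1). In every model with unbounded logarithmic derivative, no smaller enlargement will do (Theorem 4.2). If the derivative is unbounded on both sides, such tails are compatible with a risk arbitrarily close to the minimax value at one prescribed $\tau$, and we determine the best possible shift of the tails exactly (Theorem 4.3).

The first estimator is also minimax within a universal factor for all bounded monotone losses at once, provided its error is halved. Uniformly over models, the halving cannot be improved (Theorem 4.4). Finally, the two-point testing inequalities are, up to a polynomial factor, the only restrictions on the Gaussian-scale tails of an estimator (Theorem 4.5). This is a partial substitute for the convolution representation which, according to [11], is not to be expected here.

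As in [11], a parameter value is fixed, and $N\to\infty$ is taken first. Our constructions may depend on that value; for normal location they can be made translation equivariant.

Earlier work on other losses tunes a linear estimator to the loss at hand; see Ruckdeschel and Rieder (2004) and, for Gaussian white noise, Donoho (1994). Rieder, Kohl and Ruckdeschel (2008) compute the cost of tuning a linear estimator to the wrong radius. Armstrong and Kolesár (2018) compute the cost of tuning an affine confidence limit to the wrong quantile, and a factor ½ arises there too, from the concavity of a modulus. Devroye, Lerasle, Lugosi and Oliveira (2016) construct estimators of a mean that work at many confidence levels, by a general method that loses constant factors. The gap we find is analogous to that between the large deviation bounds of Bahadur (1960) and Sievers (1978); cf. Kester and Kallenberg (1986).

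Our lower bounds use the testing argument of [11] with unequal error margins, as in Pfanzagl (1970). The estimators combine truncated-score estimators in the spirit of Lepskii (1990). The constants come out sharp because these estimators, indexed by their variances, are at least as strongly correlated as Brownian motion, so that the reflection principle replaces a union bound. Theorem 4.3 rests on one further observation: a contamination that nearly maximizes the bias of a lightly truncated estimator has an almost known effect on a more heavily truncated one.

## 2. The model

Let $\{P_\zeta\}$ be a family of probability measures on $(\Omega,\mathscr B)$, indexed by an open subset of the real line and satisfying conditions (2.1), (2.2) of [11]. Fix a parameter value $\theta$ and put $P=P_\theta$. Thus $P_\zeta\ll P$ for $\zeta$ near $\theta$, and

$$
\frac{(dP_\zeta/dP)^{1/2}-1}{\zeta-\theta}\to\tfrac12\Lambda\ne0\quad\text{in }L^2(P)\text{ as }\zeta\to\theta .\tag{2.1}
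$$

Expectation and $L^2$ norm under $P$ are written $E$ and $\|\cdot\|$. We have $E\Lambda=0$, and we put $\sigma_\infty=1/\|\Lambda\|$. Boundedness of $\Lambda$ always means essential boundedness.

Let $\epsilon,\delta\ge0$ with $\rho=\epsilon/2+\delta>0$. By $W_{N,\zeta}$ we denote any product $\otimes_{i=1}^NQ_i$ of probability measures such that

$$
Q_i\ge(1-N^{-1/2}\epsilon)P_\zeta-N^{-1/2}\delta\quad\text{on }\mathscr B.\tag{2.2}
$$

We abbreviate

$$
\operatorname{Lim}=\lim_{H\to\infty}\ \limsup_N\ \sup_{|\zeta-\theta|\le HN^{-1/2}}\ \sup_{W_{N,\zeta}} .
$$

For an estimator $T=(T_N)$ define

$$
\alpha_\pm(T;x)=\operatorname{Lim}W_{N,\zeta}[\pm N^{1/2}(T_N-\zeta)>x],\qquad R(T;\tau)=\alpha_+(T;\tau)\vee\alpha_-(T;\tau).\tag{2.3}
$$

The risk of [11] differs from $R(T;\tau)$ only by a randomization at the endpoints. It lies between $R(T;\tau)$ and $R(T;\tau')$ for every $\tau'<\tau$.

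For $0<m<m_0=E\Lambda^+$, define $d'<0<d''$ and $\Lambda_m$ by

$$
E(d'-\Lambda)^+=m=E(\Lambda-d'')^+,\qquad\Lambda_m=d'\vee\Lambda\wedge d''.\tag{2.4}
$$

As $m$ decreases from $m_0$ to $0$, the points $d',d''$ move continuously from $0$ to the essential bounds of $\Lambda$. Put

$$
z(\tau)=\tau\|\Lambda_{\rho/\tau}\|\ \text{ if }\tau>\rho/m_0,\qquad z(\tau)=0\ \text{ otherwise}.\tag{2.5}
$$

The function $z$ is continuous, it increases strictly on $[\rho/m_0,\infty)$, and $z(\tau)\sim\tau/\sigma_\infty$ as $\tau\to\infty$. We use two results of [11], both for $\tau>\rho/m_0$.

**(A)** (Section 4 of [11].) $\min_TR(T;\tau)=\Phi(-z(\tau))$, where $\Phi$ is the standard normal cdf.

**(B)** (Lemmas 3.1 and 3.4 of [11].) There are laws $W^*_{0N}$ and $W^*_{1N}$ of the form (2.2), with $\zeta=\theta-N^{-1/2}\tau$ and $\zeta=\theta+N^{-1/2}\tau$ respectively, which are contiguous to $(P^N)$. Under them, $\log dW^*_{1N}/dW^*_{0N}$ is asymptotically $\mathscr N(\mp2z(\tau)^2,4z(\tau)^2)$.

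If $(\epsilon,\delta)$ is replaced by $(\kappa\epsilon,\kappa\delta)$, then $z$ becomes

$$
z_\kappa(\tau)=\kappa z(\tau/\kappa).\tag{2.6}
$$

So $\Phi(-z_\kappa(\tau))$ is Rieder's bound for neighborhoods enlarged by the factor $\kappa$. The risks of estimators always refer to the original neighborhoods. Our lower bounds use only the laws in (B), so they also hold in the contiguity submodel of [11].

It is convenient to index the minimax solutions by their levels. For $u>0$ let $q(u)$ solve $z(q(u))=u$. For bounded $\psi$ let $b(\psi)=\rho(\sup\psi-\inf\psi)$. With $m=\rho/q(u)$, put

$$
\psi_u=\frac{\Lambda_m}{E\Lambda_m\Lambda},\qquad\sigma_u=\|\psi_u\|,\qquad b_u=b(\psi_u).\tag{2.7}
$$

Then $E\psi_u=0$ and $E\psi_u\Lambda=1$. The function $\psi_u$ is the minimax influence curve for $\tau=q(u)$.

## 3. Technicalities

The first lemma collects properties of the curves $\psi_u$. Part (a) is their known optimality among linear estimators; cf. [10].

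**LEMMA 3.1.**

(a) *$q(u)=b_u+u\sigma_u\le b(\psi)+u\|\psi\|$ for all bounded $\psi$ with $E\psi\Lambda=1$.*

(b) *If $s\le u$, then $b_s\le b_u$, $\sigma_s\ge\sigma_u$ and $E\psi_s\psi_u\ge\sigma_u^2$.*

(c) *$\sigma_u$ is continuous in $u$ and tends to $\sigma_\infty$ as $u\to\infty$. For $\kappa>0$ and real $c$, $z_\kappa(\tau+c)-z_\kappa(\tau)\to c/\sigma_\infty$ as $\tau\to\infty$.*

(d) *If $\Lambda$ is unbounded, then $b_u\to\infty$, and $z_\kappa(\tau)-z_{\kappa'}(\tau)\to\infty$ for $0<\kappa<\kappa'$.*

PROOF. Let $\tau=q(u)$ and $m=\rho/\tau$. Then $\tau\Lambda_m=(u/\sigma_u)\psi_u$, since both sides have norm $u$. Multiply the identity $\Lambda=\Lambda_m+(\Lambda-d'')^+-(d'-\Lambda)^+$ by $\tau\psi$ and integrate. This gives

$$
q(u)\le b(\psi)+(u/\sigma_u)E\psi\psi_u,\quad\text{with equality for }\psi=\psi_u.\tag{3.1}
$$

Now (a) follows from the Cauchy–Schwarz inequality.

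For $s<u$, two applications of (a) give

$$
s(\sigma_s-\sigma_u)\le b_u-b_s\le u(\sigma_s-\sigma_u).
$$

Hence $\sigma_s\ge\sigma_u$ and $b_s\le b_u$. Then (3.1) with $\psi=\psi_s$ yields $E\psi_s\psi_u\ge\sigma_u^2$.

The assertions about $\sigma_u$ and $b_u$ in (c) and (d) follow from (2.4) and dominated convergence. By (a), the difference quotient of $q$ over $[s,u]$ lies in $[\sigma_u,\sigma_s]$, which proves the rest of (c). Finally, for large $\tau$ put $s=z(\tau/\kappa')$. By (a),

$$
z_{\kappa'}(\tau)=(\tau-\kappa'b_s)/\sigma_s,\qquad z_\kappa(\tau)\ge(\tau-\kappa b_s)/\sigma_s,\tag{3.2}
$$

and (d) follows. □

Let $\xi=(\xi_u)_{u>0}$ be a centered Gaussian family with covariances $E\psi_s\psi_u$. Its probabilities and expectations are written $\Pr$ and $\mathbb E$. We shall use the standard bound $\Phi'(x)\le(1+x)\Phi(-x)$, $x\ge0$.

**LEMMA 3.2.** *For $s,c>0$ and every finite $F\subset[s,\infty)$,*

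$$
\Pr[\max_{t\in F}\xi_t\ge c\sigma_s]\le2\Phi(-c),\tag{3.3}
$$

$$
\Pr[\max_{t\in F}\xi_t/\sigma_t\ge c]\le7\{1+(1+c^2)\log(\sigma_s/\sigma_\infty)\}\Phi(-c),\tag{3.4}
$$

$$
\mathbb E\max_{t\in F}|\xi_t-\xi_s|\le2(\sigma_s^2-\sigma_\infty^2)^{1/2}.\tag{3.5}
$$

PROOF. We may assume $s\in F$. Let $B$ be standard Brownian motion. By Lemma 3.1(b), the $\xi_t$ have the same variances as the $B(\sigma_t^2)$, and covariances at least as large. Under these conditions the inequality of Slepian (1962) states that, for any thresholds $c_t$,

$$
\Pr[\xi_t\ge c_t\text{ for some }t\in F]\le\Pr[B(\sigma_t^2)\ge c_t\text{ for some }t\in F].
$$

Thus (3.3) follows from the reflection principle.

For (3.4) put $h=1/(1+c^2)$. Cover $[\sigma_\infty^2,\sigma_s^2]$ by at most $1+h^{-1}\log(\sigma_s/\sigma_\infty)$ intervals whose endpoints have ratio $e^{2h}$. The probability that $B(r)\ge cr^{1/2}$ for some $r$ in one such interval is at most

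$$
2\Phi(-ce^{-h})\le2\Phi(-c+ch)\le2e^{ch(1+c)}\Phi(-c)\le7\Phi(-c),
$$

because $ch(1+c)\le5/4$.

The comparison also gives

$$
\mathbb E\max_F(\xi_t-\xi_s)=\mathbb E\max_F\xi_t\le\mathbb E\max_{[\sigma_\infty^2,\sigma_s^2]}B\le(\sigma_s^2-\sigma_\infty^2)^{1/2}.
$$

Adding the same bound for $-\xi$ proves (3.5). □

The third lemma reduces the construction of estimators to a Gaussian problem. Let $F\subset(0,\infty)$ be finite. Call $\beta\in\mathbb R^F$ a *bias vector* if

$$
|\beta_s-K\beta_t|\le b_s-Kb_t\tag{3.6}
$$

for all $s,t\in F$ and $K\ge0$ that satisfy

$$
\sup(\psi_s-K\psi_t)=\sup\psi_s-K\sup\psi_t,\qquad\inf(\psi_s-K\psi_t)=\inf\psi_s-K\inf\psi_t.\tag{3.7}
$$

The value $K=0$ always qualifies, so $|\beta_s|\le b_s$. Positive $K$ will be needed only for Theorem 4.3. Call $f:\mathbb R^F\to\mathbb R$ *equivariant* if adding a constant to all coordinates adds that constant to $f$.

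**LEMMA 3.3.** *Let $f_k:\mathbb R^{F_k}\to\mathbb R$, $k=1,2,\dots$, be continuous and equivariant, with each $F_k$ finite. Let $D\subset\mathbb R$ be countable. Then there is an estimator $T$ such that*

$$
\alpha_\pm(T;x)\le\limsup_k\ \sup_\beta\Pr[\pm f_k(\xi+\beta)\ge x]\quad\text{for all }x\in D,
$$

*where $\beta$ ranges over the bias vectors in $\mathbb R^{F_k}$.*

PROOF. Write $\mu(\psi)=\frac12\epsilon(\sup\psi+\inf\psi)$, and put

$$
Y_{N,s}=N^{-1/2}\sum_{i=1}^N\psi_s(x_i)-\mu(\psi_s),\qquad T_N^k=\theta+N^{-1/2}f_k(Y_N).\tag{3.8}
$$

Fix $k$. Consider $\zeta_N=\theta+N^{-1/2}h_N$ with $h_N$ bounded, and laws $W_{N,\zeta_N}=\otimes_iQ_{N,i}$. Let $\psi$ be bounded with $E\psi=0$. Integrating (2.2) over the level sets of $\psi$ and of $-\psi$ gives

$$
\Big|\int\psi\,dQ_{N,i}-(1-N^{-1/2}\epsilon)\int\psi\,dP_{\zeta_N}-N^{-1/2}\mu(\psi)\Big|\le N^{-1/2}b(\psi).
$$

By (2.1), $N^{1/2}\int\psi\,dP_{\zeta_N}=h_NE\psi\Lambda+o(1)$. Hence

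$$
\Big|N^{-1/2}\sum_i\int\psi\,dQ_{N,i}-h_NE\psi\Lambda-\mu(\psi)\Big|\le b(\psi)+o(1).
$$

Apply this to $\psi=\psi_s-K\psi_t$ under (3.7). It follows that the mean vectors of $Y_N-h_N$ are bounded, and that their cluster points are bias vectors.

The $Q_{N,i}$ tend to $P$ in total variation, uniformly in $i$, and the summands in (3.8) are bounded. By Lindeberg's theorem, every subsequence has a further subsequence along which $Y_N-h_N\Rightarrow\xi+\beta$ for some bias vector $\beta$. Since $N^{1/2}(T_N^k-\zeta_N)=f_k(Y_N-h_N)$, the portmanteau theorem gives

$$
\alpha_\pm(T^k;x)\le\sup_\beta\Pr[\pm f_k(\xi+\beta)\ge x].
$$

Now enumerate $D$. Choose $N_1<N_2<\cdots$ such that

$$
W_{N,\zeta}[\pm N^{1/2}(T_N^k-\zeta)>x]\le\alpha_\pm(T^k;x)+1/k
$$

for all $N\ge N_k$, all $|\zeta-\theta|\le kN^{-1/2}$, all $W_{N,\zeta}$, and the first $k$ points $x$ of $D$. Put $T_N=T_N^k$ for $N_k\le N<N_{k+1}$. □

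The basic way of combining the coordinates is the following. For finite $F$ and real $a$, define

$$
\overline f(X)=\min_{u\in F}\ \max_{s\in F,\,s\ge u}(X_s-b_s+2b_u)-a,\qquad\underline f(X)=-\overline f(-X).\tag{3.9}
$$

Both functions are continuous, equivariant, and nondecreasing in each coordinate.

**LEMMA 3.4.** *We have*

$$
\overline f-\underline f\ge2\big(\min_{u\in F}b_u-a\big),\qquad\underline f(X)\le a+\max_{s\in F}(X_s-b_s).\tag{3.10}
$$

*If $\underline f\le f\le\overline f$, then for every $u\in F$ and every bias vector $\beta$,*

$$
\Pr[\pm f(\xi+\beta)\ge2q(u)-a]\le2\Phi(-2u).\tag{3.11}
$$

PROOF. Explicitly, $\underline f(X)=\max_v\min_{s\ge v}(X_s+b_s-2b_v)+a$. Taking $s=v$ gives the second inequality of (3.10). Let $u$ and $v$ attain the outer extrema in $\overline f(X)$ and $\underline f(X)$. Taking $s=u\vee v$ in both gives

$$
\overline f(X)-\underline f(X)\ge2b_u+2b_v-2b_{u\vee v}-2a=2(b_{u\wedge v}-a).
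$$

Finally, for any $u\in F$ we have $\overline f(\xi+\beta)\le\max_{s\ge u}\xi_s+2b_u-a$, while $2q(u)=2b_u+2u\sigma_u$. So (3.3) proves (3.11) for the upper sign. The lower sign is symmetric. □

The last lemma is the source of all the lower bounds.

**LEMMA 3.5.** *Let $T$ be any estimator and let $x,y,u,v$ be real. If $\alpha_+(T;x)\le\Phi(-u)$ and $\alpha_-(T;y)\le\Phi(-v)$, then $u+v\le z_2(x+y)$. In particular, $R(T;\tau)\ge\Phi(-z(\tau))$ for all $\tau$, and*

$$
R(T;y)\le\Phi(-v)\quad\text{implies}\quad R(T;\tau)\ge\Phi(v-z_2(\tau+y))\ \text{ for all }\tau.\tag{3.12}
$$

PROOF. Take the laws of (B) for some $\tau$ exceeding both $(x+y)/2$ and $\rho/m_0$. Reject $W^*_{0N}$ when $N^{1/2}(T_N-\theta)+\tau>x$. Since $x-2\tau<-y$, the two error probabilities have upper limits at most $\Phi(-u)$ and $\Phi(-v)$. By (B) and the Neyman–Pearson lemma, $u+v\le2z(\tau)$. Now let $\tau$ decrease. □

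## 4. The main results

We begin with the estimator that serves for all $\tau$.

**THEOREM 4.1.** *There is an estimator $T$ such that*

$$
R(T;\tau)\le2\Phi(-z_2(\tau))\quad\text{for all }\tau>0.\tag{4.1}
$$

*Equivalently, $R(T;2\tau)\le2\Phi(-2z(\tau))$ for all $\tau>0$.*

PROOF. Let $F_k$ consist of the first $k$ positive rationals in some enumeration. Take $a=0$ in (3.9), and put $f_k=(\underline f+\overline f)/2$. Lemmas 3.3 and 3.4 yield an estimator with $R(T;2q(u))\le2\Phi(-2u)$ for all rational $u>0$. If $z(\tau/2)>0$, let $u$ increase to $z(\tau/2)$. Otherwise (4.1) is trivial. □

To see whether the doubling is necessary, define

$$
\kappa(T)=\inf\{\kappa\ge1:\ R(T;\tau)\le\Phi(-z_\kappa(\tau))\text{ for all large }\tau\}.
$$

**THEOREM 4.2.** *If $\Lambda$ is unbounded, then $\min_T\kappa(T)=2$. Moreover, in this case every estimator $T$ and every $\kappa\in[1,2)$ satisfy*

$$
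R(T;\tau)/\Phi(-z_\kappa(\tau))\to\infty\quad\text{as }\tau\to\infty.\tag{4.2}
$$

*If $\Lambda$ is bounded, then $\min_T\kappa(T)=1$.*

PROOF. Let $\Lambda$ be unbounded. By Lemma 3.1(d), the estimator of Theorem 4.1 has $\kappa(T)\le2$.

If $R(T;y)=1$ for all $y$, then (4.2) is clear. Otherwise $R(T;y)\le\Phi(-v)$ for some real $y$ and $v$. Then (3.12) and Lemma 3.1(c) give $R(T;\tau)\ge\Phi(-z_2(\tau)-C)$ for some constant $C$ and all large $\tau$. Lemma 3.1(d) now implies (4.2).

Let $\Lambda$ be bounded, and choose a version that stays within its essential bounds. Put $\psi_\infty=\sigma_\infty^2\Lambda$ and $b_\infty=b(\psi_\infty)=\lim b_u$. Form $Y_{N,\infty}$ as in (3.8). By the proof of Lemma 3.3, the estimator $\theta+N^{-1/2}Y_{N,\infty}$ has risk at most $\Phi(-(\tau-b_\infty)/\sigma_\infty)$. For $\kappa>1$, the equality in (3.2) shows that $z_\kappa(\tau)\le(\tau-b_\infty)/\sigma_\infty$ for large $\tau$. □

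REMARK. Let $\Lambda$ be unbounded. An asymptotically linear estimator with bounded influence curve $\psi$ has $\|\psi\|>\sigma_\infty$ and $R(T;\tau)\ge\Phi(-\tau/\|\psi\|)$. Hence $\kappa(T)=\infty$. By Theorem 4.3 of [11], this applies to every estimator that is exactly minimax, in the sense of that paper, for some $\tau$.

The next theorem shows that an arbitrarily small concession at that $\tau$ changes the picture. It also shows that (3.12) is sharp down to the constant term.

**THEOREM 4.3.** *Let $\Lambda$ be unbounded both above and below. Let $0\le v<z(y)$, and put $a^*=y-v\sigma_\infty$. If $a<a^*$, there is an estimator $T$ such that*

$$
R(T;y)\le\Phi(-v),\qquad R(T;\tau)\le\Phi(-z_2(\tau+a))\ \text{ for all large }\tau.\tag{4.3}
$$

*If $a>a^*$, there is none.*

PROOF. By Lemma 3.1(c), $z_2(\tau+a)-z_2(\tau+y)+v\to(a-a^*)/\sigma_\infty$. So (3.12) rules out $a>a^*$.

Put $u_0=z(y)$. In this proof the subscripts $0$ and $1$ stand for $u_0$ and for a level $u_1$ chosen below. Since $y=b_0+u_0\sigma_0$, we have $a^*>0$. It suffices to treat $0<a<a^*$ and to obtain the second bound in (4.3) with a factor 2. Indeed, by Lemma 3.1(c), a slight increase of $a$ absorbs this factor.

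*Choice of constants.* Both $(y-b_0)/\sigma_0$ and $(y-a)/\sigma_\infty$ exceed $v\ge0$. Choose $\eta\in(0,1)$ such that

$$
2\eta+\Phi\Big(-\frac{y-b_0-3\eta}{\sigma_0}\Big)\le\Phi(-v),\qquad2\eta+\Phi\Big(-\frac{y-a-3\eta}{\sigma_\infty+\eta}\Big)\le\Phi(-v).\tag{4.4}
$$

Both numerators are then positive. Choose $u_1>u_0$ with $\sigma_1\le\sigma_\infty+\eta$ and $2(\sigma_1^2-\sigma_\infty^2)^{1/2}\le\eta^2$. Choose $A\ge1$ with $\Pr[|\xi_0-\xi_1|>A]\le\eta$, and put

$$
M=2(A+3b_1),\qquad K=(a+b_1+2M)/\eta.
$$

On the set where $\psi_1$ is maximal, the supremum of $\psi_s-K\psi_1$ equals $\sup\psi_s-K\sup\psi_1$ for $s\ge u_1$. This tends to infinity with $s$, because $\Lambda$ is unbounded above. Off that set, $\psi_s-K\psi_1$ is bounded above uniformly in $s\geq u_1$. The infimum is treated in the same way. We can therefore choose $u_2>u_1$ such that $b_{u_2}\ge a+2M$, and such that (3.7) holds with this $K$, with $t=u_1$, and with every $s\ge u_2$.

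*Construction.* Let $F\subset[u_2,\infty)$ be finite, and form $\underline f,\overline f$ from $F$ and $a$. By (3.10), $\overline f-\underline f\ge4M$. Put $\chi(t)=0\vee(2+t/M)\wedge1$. For $X$ indexed by $\{u_0,u_1\}\cup F$, define

$$
\lambda_+=\chi(\underline f-X_1),\qquad\lambda_-=\chi(X_1-\overline f),
$$

$$
g=X_0+\lambda_+(X_1-b_1-X_0)+\lambda_-(X_1+b_1-X_0),\qquad f=\underline f\vee g\wedge\overline f.
$$

At most one of $\lambda_\pm$ is positive. Thus $g$ is the minimax statistic $X_0$ unless $X_1$ comes near one of the barriers $\underline f,\overline f$, in which case $g$ moves to a bias-corrected $X_1$. The function $f$ is continuous, equivariant and odd. We claim that, for every bias vector $\beta$,

$$
\Pr[\pm f(\xi+\beta)\ge y-\eta]\le\Phi(-v).\tag{4.5}
$$

*Proof of (4.5).* By symmetry we may assume $\lambda_-(\beta)=0$. Put $\lambda=\lambda_+(\beta)$.

If $\lambda>0$, then $\underline f(\beta)>-b_1-2M$. By (3.10), some $s\in F$ then has $b_s-\beta_s\le K\eta$. By (3.6), $K(b_1-\beta_1)\le b_s-\beta_s$. Hence, whether or not $\lambda>0$,

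$$
\lambda|\beta_1-b_1|\le\eta.\tag{4.6}
$$

Let $X=\xi+\beta$. Let $G$ be the event that $|\xi_0-\xi_1|\le A$ and $|\xi_s-\xi_1|\le\eta$ for all $s\in F$. By (3.5) and Markov's inequality, $\Pr(G)\ge1-2\eta$. On $G$,

$$
|X_1\pm b_1-X_0|\le M/2,\qquad|g(X)-X_1|\le M/2.\tag{4.7}
$$

By monotonicity and equivariance, $\underline f(X)-X_1$ and $\overline f(X)-X_1$ differ on $G$ by at most $\eta$ from their values at $\beta$. This has two consequences on $G$. First, $\overline f(X)-X_1\ge2M-\eta$, so that $f(X)=\underline f(X)\vee g(X)$. Second, $|\lambda_\pm(X)-\lambda_\pm(\beta)|\le\eta/M$. Together with (4.6) and (4.7), the latter gives

$$
|g(X)-V|\le2\eta\ \text{ on }G,\qquad\text{where }V=(1-\lambda)(\xi_0+\beta_0)+\lambda\xi_1.
$$

Suppose $\lambda<1$. Then $\underline f(X)-X_1<-M+\eta<-M/2$ on $G$, and so $f(X)=g(X)$ there. The normal variable $V$ has mean at most $b_0$ in absolute value, and standard deviation at most $\sigma_0$. Thus the first inequality of (4.4) gives (4.5).

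Suppose $\lambda=1$. Then $V=\xi_1$, and (3.10) gives $\underline f(X)\le\xi_1+a+\eta$ on $G$. Hence $|f(X)-\xi_1|\le a+2\eta$ on $G$. The second inequality of (4.4) gives (4.5).

*Conclusion.* Let $F$ increase to the set of rationals in $[u_2,\infty)$, and apply Lemma 3.3 with (4.5) and (3.11). The resulting estimator has $R(T;y-\eta)\le\Phi(-v)$. As in Theorem 4.1, it also has $R(T;\tau)\le2\Phi(-z_2(\tau+a))$ for all $\tau>2q(u_2)-a$. □

We turn to more general losses. Let $\mathscr L$ be the class of bounded nondecreasing functions $\ell:[0,\infty)\to[0,\infty)$. Put

$$
R_{\ell,\kappa}(T)=\operatorname{Lim}\int\ell\big(N^{1/2}|T_N-\zeta|/\kappa\big)\,dW_{N,\zeta},\qquad R_\ell^*=\inf_SR_{\ell,1}(S),
$$

where the infimum extends over all estimators $S$.

**THEOREM 4.4.**

(a) *The estimator of Theorem 4.1 satisfies $R_{\ell,2}(T)\le9R_\ell^*$ for all $\ell\in\mathscr L$.*

(b) *Given $\epsilon,\delta$, $0<\kappa<2$ and $0<C<\infty$, there is a model on four points in which no estimator satisfies $R_{\ell,\kappa}(T)\le CR_\ell^*$ for all $\ell\in\mathscr L$.*

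PROOF. (a) By Lemma 3.5, $R_\ell^*\ge\ell(\tau)\Phi(-z(\tau))$ for all $\tau\ge0$. Thus $\ell\le g\circ z$, where $g(u)=\min\{\sup\ell,\ R_\ell^*/\Phi(-u)\}$.

For $u>0$, the inequality $z(t/2)>u$ is equivalent to $t>2q(u)$. So (4.1) and Fatou's lemma give

$$
R_{\ell,2}(T)\le g(0)+\int_0^\infty\{1\wedge4\Phi(-2u)\}\,dg(u).
$$

The function in braces is the survival function of a law whose density is at most $8\Phi'(2u)$. The right side is therefore at most

$$
8R_\ell^*\int_0^\infty\frac{\Phi'(2u)}{\Phi(-u)}\,du\le8R_\ell^*\int_0^\infty(1+u)e^{-3u^2/2}\,du=8\Big(\sqrt{\pi/6}+\frac13\Big)R_\ell^*\le9R_\ell^*.
$$

(b) For large $M$ put $p=M^{-3/2}$. Under $P$, let $\Lambda$ take the values $\pm M$ with probability $p$ each, and $\pm1$ with probability $\frac12-p$ each. Let $dP_\zeta=(1+\zeta\Lambda)\,dP$ for $|\zeta|<1/M$, and $\theta=0$.

Fix $u>0$ with $2C\Phi(-u)\le\frac12$, and $\eta>0$ with $\kappa(1+\eta)<2$. Put

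$$
L=\rho M^{1/2},\qquad\tau_1=q(u),\qquad\tau_2=(1+\eta)L.
$$

We need three estimates.

- Lemma 3.1(a) with $\psi=\operatorname{sign}\Lambda/E|\Lambda|$ gives $\tau_1\le2\rho+u$. Hence $\kappa(\tau_1+\tau_2)\le2L$ for large $M$.
- For $m=\rho/L=pM$ we have $-d'=d''<1$. Hence $z(L)\le L$.
- For $m=\rho/\tau_2$ and large $M$ we have $d''=M\eta/(1+\eta)$, so $\|\Lambda_m\|^2\ge2p(d'')^2\to\infty$. Hence $z(\tau_2)/L\to\infty$.

Suppose $T$ satisfies the inequality in (b) for the indicators of $(\tau_1,\infty)$ and $(\tau_2,\infty)$. By (A),

$$
R(T;\kappa\tau_j)\le2C\Phi(-z(\tau_j)),\qquad j=1,2.
$$

In particular $R(T;\kappa\tau_1)\le\frac12$. Then (3.12) gives $R(T;\kappa\tau_2)\ge\Phi(-2z(L))\ge\Phi(-2L)$. For large $M$ this contradicts the bound for $j=2$. □

The last theorem describes which pairs of upper and lower tails an estimator can have.

**THEOREM 4.5.** *Let $w_+,w_-:(0,\infty)\to\mathbb R$ be nondecreasing. If some estimator satisfies $\alpha_\pm(T;w_\pm(u))\le\Phi(-u)$ for all $u>0$, then*

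$$
w_+(u)+w_-(v)\ge2q\Big(\frac{u+v}2\Big)\quad\text{for all }u,v>0.\tag{4.8}
$$

*Conversely, if (4.8) holds, there is an estimator with $\alpha_\pm(T;w_\pm(u))\le c(u)\Phi(-u)$ for all $u>0$, where*

$$
c(u)=7\{1+(1+u^2)\log(\sigma_{u/2}/\sigma_\infty)\}=o(u^2)\quad\text{as }u\to\infty.
$$

PROOF. Necessity is Lemma 3.5. For the converse, let $U$ be a finite set of positive rationals, let $F=\{(u+v)/2:u,v\in U\}$, and put

$$
f(X)=\min_{u\in U}\ \max_{s\in F,\,s\ge u/2}\{X_s-b_s-u\sigma_s+w_+(u)\}.
$$

Let $\beta$ be a bias vector and let $v\in U$. If $f(\xi+\beta)\ge w_+(v)$, then $\xi_s\ge v\sigma_s$ for some $s\in F$ with $s\ge v/2$.

If $f(\xi+\beta)\le-w_-(v)$, let $u$ attain the minimum and take $s=(u+v)/2$. By (4.8),

$$
\xi_s\le2b_s+u\sigma_s-w_+(u)-w_-(v)\le2b_s+u\sigma_s-2q(s)=-v\sigma_s,
$$

and again $s\ge v/2$. By (3.4), each of the two events has probability at most $c(v)\Phi(-v)$.

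Let $U$ increase to the positive rationals and apply Lemma 3.3. For irrational $v$, approximate from below, using the monotonicity of $w_\pm$ and the continuity of $c$. □

The factor $c(u)$ is small enough to preserve sharp constants, as the following example shows.

EXAMPLE. Let $P_\zeta=\mathscr N(\zeta,1)$. As $m\to0$, we have $d=d''=-d'\sim(2\log(1/m))^{1/2}$ and

$$
\|\Lambda_m\|^2=1-4md-2E\{(\Lambda-d)^+\}^2=1-(4+o(1))md.
$$

Therefore, as $\tau\to\infty$,

$$
z_\kappa(\tau)=\tau-(\kappa+o(1))(\epsilon+2\delta)(2\log\tau)^{1/2}.\tag{4.9}
$$

By Theorem 4.2, an estimator that serves for all $\tau$ pays the contamination term in (4.9) twice.

The price of a finite range can also be computed. Fix $\gamma>1$ and put

$$
\kappa_\gamma=\frac{2\sqrt\gamma}{1+\sqrt\gamma}.
$$

*For all large $t$, an estimator with $R(T;\tau)\le\Phi(-z_\kappa(\tau))$ on $t\le\tau\le t^\gamma$ exists if $\kappa>\kappa_\gamma$, and does not exist if $1\le\kappa<\kappa_\gamma$.*

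Indeed, Lemma 3.5 requires $z_\kappa(t)+z_\kappa(t^\gamma)\le z_2(t+t^\gamma)$. By (4.9), this forces $\kappa(1+\sqrt\gamma)\ge2\sqrt\gamma-o(1)$.

Conversely, let $\kappa_\gamma<\kappa'<\kappa$, and write $q_\kappa(u)=\kappa q(u/\kappa)$ for the inverse of $z_\kappa$. Define

$$
w_\pm(u)=q_{\kappa'}\big(u\vee\tfrac t2\big)\ \text{ for }u\le2t^\gamma,\qquad w_\pm(u)=q_2(2u)\ \text{ for }u>2t^\gamma.
$$

For large $t$ these functions are nondecreasing. The right side of (4.8) is $q_2(u+v)$, so only $u,v\in[t/2,2t^\gamma]$ need checking. There (4.8) follows from (4.9), because $\kappa'(1+\gamma^{-1/2})>2$.

Now let $\tau\in[t,t^\gamma]$ and $u=z_\kappa(\tau)+1$. For large $t$ we have $w_\pm(u)\le\tau$ by Lemma 3.1(d), and $c(u)\Phi(-u)\le\Phi(1-u)$. Theorem 4.5 thus supplies the estimator.

REMARKS. 1. In the normal location model the dependence of our estimators on $\theta$ can be removed. Take $\theta=0$, and let $M_N^s$ be Huber's $M$-estimator with score $\psi_s$, defined as the midpoint of the zero set. For fixed $h$, the sum

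$$
N^{-1/2}\sum_i\{\psi_s(x_i-N^{-1/2}h)-\psi_s(x_i)\}
$$

has mean $-h+o(1)$ and variance $O(1/N)$ under the laws in the proof of Lemma 3.3. Since $\psi_s$ is monotone, $N^{1/2}M_N^s-Y_{N,s}\to0$ in probability. So $Y_{N,s}$ may be replaced by $N^{1/2}M_N^s$ in (3.8). The estimators are then translation equivariant, and their bounds hold at every parameter value.

2. The enlargement factor in Theorem 4.2, the shift $a^*$ in Theorem 4.3 and the scale factor in Theorem 4.4 are sharp in the senses stated. We do not claim this for the multipliers $2$, $9$ and $c(u)$ in front of the risks. We also do not know whether Theorem 4.3 holds when $\Lambda$ is unbounded on one side only.

## References

[1] ARMSTRONG, T. B. and KOLESÁR, M. (2018). Optimal inference in a class of regression models. *Econometrica* **86** 655–683.

[2] BAHADUR, R. R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā* **22** 229–252.

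[3] DEVROYE, L., LERASLE, M., LUGOSI, G. and OLIVEIRA, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44** 2695–2725.

[4] DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

[5] HÁJEK, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Prob.* **1** 175–194.

[6] HUBER, P. J. (1968). Robust confidence limits. *Z. Wahrscheinlichkeitstheorie und verw. Gebiete* **10** 269–278.

[7] KESTER, A. D. M. and KALLENBERG, W. C. M. (1986). Large deviations of estimators. *Ann. Statist.* **14** 648–664.

[8] LEPSKII, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

[9] PFANZAGL, J. (1970). On the asymptotic efficiency of median unbiased estimates. *Ann. Math. Statist.* **41** 1500–1509.

[10] RIEDER, H. (1980). Estimates derived from robust tests. *Ann. Statist.* **8** 106–115.

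[11] RIEDER, H. (1981). On local asymptotic minimaxity and admissibility in robust estimation. *Ann. Statist.* **9** 266–277.

[12] RIEDER, H., KOHL, M. and RUCKDESCHEL, P. (2008). The cost of not knowing the radius. *Stat. Methods Appl.* **17** 13–40.

[13] RUCKDESCHEL, P. and RIEDER, H. (2004). Optimal influence curves for general loss functions. *Statist. Decisions* **22** 201–223.

[14] SIEVERS, G. L. (1978). Estimates of location: a large deviation comparison. *Ann. Statist.* **6** 610–618.

[15] SLEPIAN, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* **41** 463–501.
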